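\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\col}{\mathbf{a}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_\epsilon}
\newcommand{\mmse}{\mathrm{mmse}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Minimax Noise Sensitivity of Compressed Sensing is Quasi-Polynomial in the Gap to the Phase Transition}
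\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A length-$n$ signal whose independent and identically distributed (i.i.d.) entries are nonzero with probability $\epsilon$ can be reconstructed stably from $\delta n$ linear measurements whenever $\delta>\epsilon$. Wu and Verd\'u bounded the amplification of noise by a function exponential in $1/\Delta$, where $\Delta=\delta-\epsilon$, and asked whether polynomial growth is possible. We answer this question for fixed $\epsilon$, signals of finite variance, and matrices with average column energy at most one, letting $n\to\infty$ and then $\Delta\to0$. The minimax sensitivity to Gaussian noise, over all matrices and decoders, lies between $\exp\{(\frac12-o(1))\log^2(1/\Delta)\}$ and $\exp\{(1+o(1))\log^2(1/\Delta)\}$. The upper bound is attained by approximate message passing with side information (AMP-SI), where the sensor creates the side information by attenuating the columns of a Gaussian matrix at random. Its constant $1$ is optimal among matrices that are well conditioned after column normalization; for arbitrary matrices the constant remains open. Polynomial growth is impossible for one fixed signal distribution. It is achievable whenever the nonzero entries have at most polynomial mass near zero, as in the Bernoulli-Gaussian model. Both statements also hold for the Lipschitz constant of the decoder.
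\end{abstract}

\section{Introduction}
In compressed sensing, a signal $\x\in\R^n$ is to be estimated from $m<n$ measurements
\begin{equation}\label{eq:model}
\y=\A\x+\w,
\end{equation}
where the matrix $\A\in\R^{m\times n}$ is known and $\w$ is noise of variance $\sigma_w^2$ per entry. Suppose that the entries of $\x$ are i.i.d.\ and nonzero with probability $\epsilon$. Robustness is measured by the \emph{noise sensitivity}, the worst-case ratio of the mean squared error (MSE) to $\sigma_w^2$. When the nonzero entries have a density, the best noise sensitivity is finite if the measurement rate $\delta=m/n$ exceeds $\epsilon$ and infinite if $\delta<\epsilon$~\cite{WV}.

The location of this phase transition does not say how closely it can be approached. For that one needs the rate at which robustness is lost as the gap closes. Throughout, we write
\[
\Delta=\delta-\epsilon,\qquad \Gamma=\log(1/\Delta).
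\]
Wu and Verd\'u~\cite[Theorem 6]{WV} construct decoders whose Lipschitz constant is $\exp\{\Theta(1/\Delta)\}$. They leave open whether a constant polynomial in $1/\Delta$ can be achieved~\cite[Remark 6]{WV}. We show that the worst-case growth is $\exp\{\Theta(\Gamma^2)\}$.

\textbf{AMP with Side Information (AMP-SI):} Approximate message passing (AMP)~\cite{DMM09} alternates matrix multiplications with scalar denoising. In AMP-SI~\cite{Ma,LRB}, the denoiser used at each entry depends on side information (SI) about that entry. We use this freedom in a problem that comes with no SI. The sensor draws bounded i.i.d.\ \emph{depths} $d_1,\dots,d_n\ge0$, distributed as a random variable $D$, and measures with
\begin{equation}\label{eq:design}
\A=\G\,\diag(e^{-d_1},\dots,e^{-d_n}),
\end{equation}
where $\G$ has i.i.d.\ $\mathcal N(0,1/m)$ entries. Then $\y=\G\uu+\w$ with $u_i=e^{-d_i}x_i$, and $d_i$ is SI about $u_i$. Starting from $\uu^0=\mathbf 0$ and $\rr^0=\y$, AMP-SI computes
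\begin{align}
u_i^{t+1}&=\eta_t([\uu^t+\G^T\rr^t]_i,d_i),\label{eq:amp1}\\
\rr^{t+1}&=\y-\G\uu^{t+1}+\frac{\rr^t}{m}\sum_{i=1}^n\eta_t'([\uu^t+\G^T\rr^t]_i,d_i),\label{eq:amp2}
\end{align}
where $\eta_t'$ is the derivative in the first argument. The estimate of $x_i$ is $x_i^t=e^{d_i}u_i^t$.

\textbf{State Evolution (SE):} Let $X$ have the law of $x_i$, let $Z\sim\mathcal N(0,1)$, with $X,D,Z$ independent, and put $U=e^{-D}X$. Liu, Rush, and Baron~\cite{LRB} show that the MSE of AMP-SI is tracked by $\lambda_0^2=\sigma_w^2+\E[U^2]/\delta$ and
\begin{equation}\label{eq:SE}
\lambda_{t+1}^2=\sigma_w^2+\frac1\delta\,\E\big[(\eta_t(U+\lambda_tZ,D)-U)^2\big].
\end{equation}
Designing the sensor thus reduces to choosing the law of $D$.

\textbf{Related Work:} Donoho, Maleki, and Montanari~\cite{DMM11} compute the minimax noise sensitivity of $\ell_1$-penalized least squares. It diverges at the $\ell_1$ phase transition, which is strictly above $\epsilon$. Spatial coupling~\cite{Krz,DJM} allows AMP to operate at any $\delta>\epsilon$ when the signal distribution is known, with a stability constant that depends on that distribution and on $\delta$. The lower bounds for arbitrary matrices in~\cite{CD,PW} stay bounded as $\delta\downarrow\epsilon$. We know of no earlier subexponential upper bound or superpolynomial lower bound in $1/\Delta$.

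Unequal powers are a classical aid to iterative decoding, both in multiuser detection~\cite{CMT} and in sparse superposition codes~\cite{JB,RGV}. Closest to \eqref{eq:design} is the work of Fletcher, Rangan, and Goyal~\cite{FRG}, who detect a support from about $9\epsilon n$ measurements when the amplitudes follow a prescribed exponential profile. Nonconvex thresholding within AMP is studied in~\cite{DJoM}. Our converse uses the I-MMSE identity~\cite{GSV} together with leave-one-out entropies, in the spirit of area theorems for codes~\cite{MMU}. Our Lipschitz decoder uses Kirszbraun's theorem, as in~\cite{WV}, and the idea of pruning a decoding list with a short hash~\cite{Gur}.

\textbf{Contribution and Outline:} We determine the logarithm of the minimax noise sensitivity within a factor $2+o(1)$ over all matrices, and within a factor $1+o(1)$ over well-conditioned ones. We also give a simple condition on the signal distribution under which the growth is polynomial. Section~\ref{sec:main} contains the results and two examples. Section~\ref{sec:proof} contains the proofs.

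\section{Main Results}\label{sec:main}
\subsection{Main Theorem}
Fix $\epsilon\in(0,1)$. Logarithms are natural, $h$ is the binary entropy function, $\|\cdot\|$ is the Euclidean norm, and $\col_i$ is column $i$ of $\A$. We make the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] The matrix $\A$, random or not, has $m\le\delta n$ rows, is known to the decoder, and satisfies $\E\|\A\|_F^2\le n$.
\item[\textbf{(A2)}] The noise is i.i.d.\ $\mathcal N(0,\sigma_w^2)$ with $\sigma_w>0$, and $\A,\x,\w$ are independent.
\item[\textbf{(A3)}] The signal is i.i.d.\ with law $P\in\F$, the class of laws with $\Pr(X\ne0)\le\epsilon$ and $\E[X^2]<\infty$.
\end{itemize}
An \emph{ensemble} $\mathcal A$ is a sequence in $n$ of matrices obeying \textbf{(A1)}. The design \eqref{eq:design} with $m=\lfloor\delta n\rfloor$ is an ensemble.

\begin{definition}
\textbf{\emph{Noise sensitivity}} (cf.~\cite{DMM11,WV}): With $\mmse_n=\frac1n\E\|\x-\E[\x|\y,\A]\|^2$, let
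\begin{align*}
M(\mathcal A,P)&=\sup_{\sigma_w>0}\limsup_{n\to\infty}\frac{\mmse_n}{\sigma_w^2},\\
M^*(\delta,\epsilon)&=\inf_{\mathcal A}\sup_{P\in\F}M(\mathcal A,P).
\end{align*}
\end{definition}

\begin{definition}
\textbf{\emph{Conditioning}}: Let $K\subseteq\{1,\dots,n\}$ contain each index independently with probability $\epsilon$, and let $I$ be a uniform index, with $\A,K,I$ independent. An ensemble is \emph{$\kappa$-conditioned}, where $\kappa\ge0$, if for all large $n$
\[
\Pr\big(\mathrm{dist}(\col_I,\mathrm{span}\{\col_j\}_{j\in K\setminus\{I\}})<e^{-\kappa}\|\col_I\|\big)\le\Delta .
\]
\end{definition}
This property is unchanged by rescaling columns. For \eqref{eq:design} with $m=\lfloor\delta n\rfloor$, the distance divided by $\|\col_I\|$ converges to $\sqrt{\Delta/\delta}$, so one may take $\kappa=\Gamma$ for any depths.

\begin{theorem}\label{thm:main}
Under \textbf{(A1)}--\textbf{(A3)}, the following hold for all sufficiently small $\Delta>0$.

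\emph{(a)} There are $P\in\F$ and $\sigma_w$, depending on $\Delta$, such that for every $n$ and every matrix,
\[
\mmse_n\ge\sigma_w^2\exp\{\tfrac12\Gamma^2-O(\Gamma)\}.
\]
With $\frac18$ in place of $\frac12$, the same is true for one law $P_\star=(1-\epsilon)\delta_0+\epsilon P_c$ that does not depend on $\Delta$, where $P_c$ has a density. The bound for $P_\star$ persists if the decoder also observes SI $\widetilde\x=\x+\mathcal N(0,\sigma^2\mathbb I)$ with any fixed $\sigma>0$.

\emph{(b)} There is a law of depths, depending only on $\Delta$, with the following property. Given $\sigma_w$ and $\bar E$, there are denoisers such that for every $P\in\F$ with $\E[X^2]\le\bar E$, AMP-SI satisfies
\[
\tfrac1n\|\x^{t+1}-\x\|^2\le\sigma_w^2\exp\{\Gamma^2+O(\Gamma^{7/4})\}
\]
with probability tending to $1$ as $n\to\infty$, at iteration $t=\lceil\frac2\Delta\log(1+\bar E/(\delta\sigma_w^2))\rceil$.

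\emph{(c)} If $\mathcal A_\Delta$ is $\kappa$-conditioned with $\kappa=o(\Gamma^2)$, then
\[
\sup_{P\in\F}M(\mathcal A_\Delta,P)\ge\exp\{(1-o(1))\Gamma^2\}.
\]

\emph{(d)} Fix $P\in\F$ such that, for some $K_0,c>0$,
\begin{equation}\label{eq:regular}
\Pr(0<|X|\le r)\le K_0r^c\quad\text{for all }r>0 .
\end{equation}
Then the bound in \emph{(b)} improves to $\sigma_w^2\Delta^{-C}$ with $C=C(P,\epsilon)$. Here the depths and denoisers may depend on $P$, but the depths do not depend on $\sigma_w$.
\end{theorem}

An MSE bound that holds with probability tending to $1$ also bounds $\limsup_n\mmse_n$. To see this, project the estimate onto the ball of squared radius $n(\E[X^2]+1)$ and use the uniform integrability of $\|\x\|^2/n$. Parts (a) and (b) therefore give
\begin{equation}\label{eq:law}
\tfrac12-o(1)\le\frac{\log M^*(\delta,\epsilon)}{\log^2(1/\Delta)}\le1+o(1).
\end{equation}
By (c), the right-hand side is exact among well-conditioned ensembles. We do not know whether other ensembles achieve a smaller constant.

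The question of Wu and Verd\'u concerns Lipschitz decoders, which tolerate adversarial noise as well. Let $L(\delta,P)$ be the infimum of those $L$ for which there are deterministic matrices obeying \textbf{(A1)} and $L$-Lipschitz maps $g_n:\R^m\to\R^n$ with $\Pr(g_n(\A\x)=\x)\to1$.

\begin{corollary}\label{cor:lip}
As $\Delta\to0$:

\emph{(i)} $L(\delta,P)\le\exp\{(\frac12+o(1))\Gamma^2\}$, uniformly over $P\in\F$;

\emph{(ii)} $\sup_{P\in\F}L(\delta,P)\ge\exp\{(\frac14-o(1))\Gamma^2\}$, and $L(\delta,P_\star)\ge\exp\{(\frac1{16}-o(1))\Gamma^2\}$;

\emph{(iii)} $L(\delta,P)\le\Delta^{-O(1)}$ for each fixed $P\in\F$ satisfying \eqref{eq:regular}.
\end{corollary}

\subsection{Examples}\label{sec:examples}
\subsubsection{Bernoulli-Gaussian Signal}
The law $P=(1-\epsilon)\delta_0+\epsilon\mathcal N(0,1)$ satisfies \eqref{eq:regular}, so AMP-SI with \eqref{eq:design} has polynomial noise sensitivity. The degree must grow as $\epsilon\to0$: for $\epsilon\le1/e$, inequality \eqref{eq:converse} below with $\beta=\epsilon$ shows that it is at least $2\log(1/\epsilon)-6$ for every ensemble.

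Without depths, even the optimal decoder has exponential sensitivity. Let $\A=\G$ and $\epsilon\le\frac12$, and let $S$ be the support of $\x$. The Gaussian capacity bound gives
\[
\tfrac1nI(\x;\y|\G)\le\delta\log(1/\sigma_w)+\sigma_w^2/2+o(1).
\]
For $|S|\le m$, the determinant of $\G_S^T\G_S$ is distributed as $\prod_{j=0}^{|S|-1}\chi^2_{m-j}/m$. Since $\int_0^\epsilon\log(1-s/\delta)\,ds\ge-\epsilon$,
\[
\tfrac1nI(\x;\y|\G,S)\ge\epsilon\log(1/\sigma_w)-\epsilon/2-o(1).
\]
The difference of the left-hand sides is $\frac1nI(S;\y|\G)$. Take $\sigma_w^2=e^{-\epsilon/\Delta}$ and use $h(\epsilon)\ge2\epsilon\log2$. For small $\Delta$ and large $n$ we get $\frac1nH(S|\y,\G)\ge\epsilon/3$. By the Fano bound \eqref{eq:fano} below, $\mmse_n$ exceeds a positive constant depending only on $\epsilon$. The sensitivity is thus $\Omega(e^{\epsilon/\Delta})$.

\subsubsection{Multiscale Gaussian Signal}
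Let
\[
\beta_j=\exp(-2^j),\qquad v_j=\exp(-4^{j+1}),
\]
and choose $j_0\ge1$ with $\bar\beta=\sum_{j\ge j_0}\beta_j<\epsilon$. The law in Theorem~\ref{thm:main}(a) is
\[
P_\star=(1-\epsilon)\delta_0+(\epsilon-\bar\beta)\mathcal N(0,1)+\sum_{j\ge j_0}\beta_j\mathcal N(0,v_j).
\]
When $\Delta\approx\beta_j^2$, the entries of variance above $v_j$ use up all but about $\beta_jn$ measurements. What remains must convey the values of the $\beta_jn$ entries of variance $v_j$ and also their positions, which cost about $\Gamma/2$ nats each.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:lip}}\label{sec:proof}
Steps 1 and 2 prove the lower bounds, Steps 3 and 4 prove the upper bounds, and Step 5 proves the corollary.

\subsection{Step 1}
We first show that, for any matrix, uncertainty about the support decays slowly as the noise is reduced.

Let $T\ge0$ and $x_i=\sqrt{V_i}N_i$, where the $N_i$ are i.i.d.\ $\mathcal N(0,1)$. The $V_i$ are independent of the $N_i$ and are i.i.d.\ copies of a discrete integrable variable $V$ with
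\begin{equation}\label{eq:V}
\begin{aligned}
&\Pr(V=0)=1-\epsilon,&&\Pr(0<V<1)\le\Delta,\\
&\Pr(V=1)=\beta>0,&&\Pr(1<V<e^{2T})=0 .
\end{aligned}
\end{equation}
In Steps 1 and 2, $t$ is a real parameter and $\y_t$ denotes \eqref{eq:model} with $\sigma_w=e^{-t}$. We allow SI $\widetilde\x=\x+\mathcal N(0,\sigma^2\mathbb I)$ with $\sigma^2\ge e^{2T}$, where $\sigma=\infty$ means no SI. Let $\mathcal E(t)$ be the minimum MSE per entry given $(\y_t,\A,\widetilde\x)$.

Let $\Omega$ consist of $\A$, $\widetilde\x$, and the positions and values of all $V_i\notin\{0,1\}$. Given $\A$ and $\V_{-i}=(V_j)_{j\ne i}$, the pair $(\y_t,\widetilde\x)$ is a known vector times $x_i$ plus independent Gaussian noise. It therefore has a sufficient statistic $\sqrt{\gamma_i(t)}\,x_i+\mathcal N(0,1)$, where $\gamma_i(t)$ depends on $(\A,\V_{-i})$ and is nondecreasing in $t$. Projecting out the other active columns can only lower $\gamma_i$, and revealing the other entries can only raise it. Hence
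\begin{equation}\label{eq:gamma}
e^{2t}\rho_i^2\le\gamma_i(t)\le e^{2t}\|\col_i\|^2+1,
\end{equation}
where $\rho_i$ is the distance from $\col_i$ to $\mathrm{span}\{\col_j:j\ne i,V_j>0\}$. Define $\ell=\log\frac{1-\epsilon+\beta}{\beta}$ and
\[
H(t)=\frac1nH(\V|\y_t,\Omega),\qquad R(t)=\frac\beta n\sum_{i=1}^n\E\frac1{1+\gamma_i(t)} .
\]
When $V_i=1$, the variance of $x_i$ given $(\y_t,\Omega,\V)$ is $1/(1+\gamma_i(t))$. In particular, $\mathcal E(t)\ge R(t)$.

\begin{lemma}\label{lem:entropy}
Suppose $\Delta\le1/100$ and $\mathcal E(T)\le\Delta^6$. Then $H(T)\le\Delta$, and on $[-1,T]$,
\begin{equation}\label{eq:two}
H(t)\ge\ell R(t),\qquad -H'(t)\le3\Delta+R(t).
\end{equation}
Consequently, for $-1\le t\le t'\le T$,
\begin{equation}\label{eq:gronwall}
H(t')+3\Delta\ell\ge\ell R(t)\,e^{-(t'-t)/\ell}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\widehat\x$ attain $\mathcal E(T)$ and put $\theta=\mathcal E(T)^{1/3}$. At an index with $V_i\in\{0,1\}$, guess $V_i=1$ exactly when $|\widehat x_i|>\theta$. An error requires $|\widehat x_i-x_i|>\theta$ or $|N_i|\le2\theta$, so the error probability averaged over $i$ is at most $3\theta$. If $3\theta\le\frac12$, Fano's inequality and concavity give
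\begin{equation}\label{eq:fano}
H(T)\le h\big(3\,\mathcal E(T)^{1/3}\big).
\end{equation}
The right-hand side is at most $h(3\Delta^2)\le\Delta$.

For the first part of \eqref{eq:two}, the chain rule gives $nH(t)\ge\sum_iH(V_i|\V_{-i},\y_t,\Omega)$. Condition on $\A$, $\V_{-i}$, and $V_i\in\{0,1\}$, so that $V_i$ is Bernoulli with mean $p=e^{-\ell}$. When $V_i=1$, the sufficient statistic equals $\sqrt{1+\gamma_i}\,Z$ with $Z$ standard Gaussian. The likelihood ratio of $V_i=0$ to $V_i=1$ is then $\sqrt{1+\gamma_i}\,e^{-\gamma_iZ^2/2}$. The conditional entropy is therefore at least
\begin{align*}
p\,\E\log\Big(1+\frac{1-p}{p}e^{-\gamma_iZ^2/2}\Big)&\ge p\ell\,\E e^{-\gamma_iZ^2/2}\\
&=\frac{p\ell}{\sqrt{1+\gamma_i}}\ge\frac{p\ell}{1+\gamma_i},
\end{align*}
where we used $\log(1+as)\ge s\log(1+a)$ for $s\in[0,1]$. Since $p\Pr(V_i\in\{0,1\})=\beta$, we obtain $H\ge\ell R$.

For the second part, write
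\[
nH(t)=H(\V|\Omega)-I(\x;\y_t|\Omega)+I(\x;\y_t|\Omega,\V).
\]
By the I-MMSE identity~\cite{GSV}, the derivative in $t$ of each mutual information is $e^{2t}$ times the corresponding minimum total squared error in estimating $\A\x$. Using $\y_t$ itself as the estimate gives $\frac d{dt}I(\x;\y_t|\Omega)\le m\le\delta n$.

Given $\V$ as well, the posterior on $S=\{i:V_i>0\}$ is Gaussian with covariance
\[
\Sigma_t=(\Lambda+e^{2t}\A_S^T\A_S)^{-1},\quad\Lambda=\diag(V_i^{-1}+\sigma^{-2})_{i\in S}.
\]
Therefore
\[
\tfrac d{dt}I(\x;\y_t|\Omega,\V)=\E\tr(\mathbb I-\Lambda\Sigma_t)=\epsilon n-\E\tr(\Lambda\Sigma_t).
\]
An index with $0<V_i<1$ contributes at most $1$ to the last trace. Every other index of $S$ has $\Lambda_{ii}\le\mathbf 1\{V_i=1\}+2e^{-2T}$. Hence
\[
\tfrac1n\E\tr(\Lambda\Sigma_t)\le\Delta+R(t)+\tfrac2ne^{-2T}\E\tr\Sigma_t .
\]
For $t\le T$ we have $\Sigma_t\preceq e^{2(T-t)}\Sigma_T$, and $\E\tr\Sigma_T\le n\mathcal E(T)$. So for $t\ge-1$ the last term is at most $2e^2\Delta^6\le\Delta$, which proves \eqref{eq:two}.

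By \eqref{eq:two}, $e^{t/\ell}(H(t)+3\Delta\ell)$ is nondecreasing, and \eqref{eq:gronwall} follows.
\end{proof}

\subsection{Step 2}
We now prove (a) and (c).

\emph{Part (a).} Suppose $\Delta\le1/100$, $\ell\ge1$, and $\beta\ge13\Delta$, and let \eqref{eq:V} hold with $T=\ell\log(\beta/(13\Delta))$. By \eqref{eq:gamma}, \textbf{(A1)}, and Jensen's inequality, $R(0)\ge\beta/3$. If $\mathcal E(T)\le\Delta^6$, then \eqref{eq:gronwall} with $t=0$ and $t'=T$ gives $4\Delta\ell\ge13\Delta\ell/3$, which is false. Thus, at $\sigma_w=e^{-T}$, for every $n$ and every matrix,
\begin{equation}\label{eq:converse}
\frac{\mathcal E(T)}{\sigma_w^2}\ge\Delta^6\Big(\frac{\beta}{13\Delta}\Big)^{2\ell}.
\end{equation}
Take $V\in\{0,1,e^{2T}\}$ and $\beta=\sqrt\Delta$. Then $\ell=\Gamma/2+O(1)$, and the first claim of (a) follows.

For $P_\star$, first consider the gap $\Delta_j=2\beta_j^2$ with $j$ large, and let $\Gamma_j=\log(1/\Delta_j)$. Divide the signal, the noise, and the SI by $\sqrt{v_j}$, which does not change the ratio of MSE to noise variance. With $\beta=\beta_j$ we have $2T\le2\cdot4^j$. The variances above $1$ are now at least $\exp(3\cdot4^j)$, those in $(0,1)$ have total probability at most $\Delta_j$, and $\sigma^2/v_j\ge e^{2T}$. So \eqref{eq:converse} applies and gives $\exp\{\frac12\Gamma_j^2-O(\Gamma_j)\}$. If $\Delta_{j+1}<\Delta\le\Delta_j$, a matrix allowed at gap $\Delta$ is also allowed at gap $\Delta_j$, and $\Gamma\le2\Gamma_j+O(1)$. This completes (a).

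\emph{Part (c).} Let $M=\sup_PM(\mathcal A_\Delta,P)$. We may assume $M\le e^{\Gamma^2}$. Take $T=\Gamma^2$, no SI, and $V\in\{0,1,e^{2T}\}$. We will use finitely many values of $\beta$, each with $\ell\ge1$. For small $\Delta$ and large $n$, each satisfies $\mathcal E(T)\le2e^{-\Gamma^2}\le\Delta^6$, so Lemma~\ref{lem:entropy} applies.

Let $q(t)=\Pr(\|\col_I\|\le e^{-t})$, which does not depend on $\beta$. By \eqref{eq:gamma} and $\kappa$-conditioning,
\begin{equation}\label{eq:Rq}
R(t)\ge\beta q(t)/3,\qquad R(t+\kappa+\Gamma)\le\beta q(t)+2\Delta .
\end{equation}
Since $R$ is nonincreasing, integrating \eqref{eq:two} over $[t',T]$ gives $H(t')\le\Delta+(T+1)(3\Delta+R(t'))$. Insert this and \eqref{eq:Rq} into \eqref{eq:gronwall}. For large $\Gamma$ we obtain
\begin{equation}\label{eq:step}
q(t)\,e^{-(t'-t)/\ell}\le16\Gamma^2\big(\Delta/\beta+q(t'-\kappa-\Gamma)\big).
\end{equation}

Fix an integer $J\ge2$ and put $t_0=-1$, so that $q(t_0)\ge\frac12$ by Markov's inequality. For $j=1,\dots,J-1$, use $\beta=\Delta^{1-j/J}$, for which $\ell=\ell_j=(1-j/J)\Gamma+O(1)$. Set
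\[
t_j'=t_{j-1}+\ell_j\Big(\frac\Gamma J-\log(64\Gamma^2)\Big),\quad t_j=t_j'-\kappa-\Gamma .
\]
These times do not depend on $n$, and $-1\le t_{j-1}\le t_j'\le T$ for small $\Delta$. If $q(t_{j-1})\ge\frac12\Delta^{(j-1)/J}$, then \eqref{eq:step} gives $q(t_j)\ge2\Delta^{j/J}-\Delta^{j/J}$. By induction, $q(t_{J-1})\ge\Delta^{1-1/J}$, where
\[
t_{J-1}=\tfrac12(1-1/J)\Gamma^2-o(\Gamma^2).
\]
With $\beta=\Delta^{1/J}$, \eqref{eq:Rq} yields $\mathcal E(t_{J-1})\ge R(t_{J-1})\ge\Delta/3$. Hence $\log M\ge(1-1/J-o(1))\Gamma^2$. As $J$ is arbitrary, (c) follows.

\subsection{Step 3}
Next we reduce the upper bounds to a scalar inequality. We use the following form of SE, which is derived in~\cite[Theorem II.1 and its corollary]{LRB} from~\cite[Theorem 14]{BMN}. It is stated in~\cite{LRB} for conditional-mean denoisers, but the proof uses only their Lipschitz continuity; see also~\cite{JM}.

\begin{theorem}\label{thm:SE}
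Let $\y=\G\uu+\w$, where $\G$ is i.i.d.\ $\mathcal N(0,1/m)$ with $m/n\to\delta$, $\w$ is i.i.d.\ $\mathcal N(0,\sigma_w^2)$, and the pairs $(u_i,d_i)$ are i.i.d.\ with finite second moments, all independent. Let every $\eta_t$ and $\eta_t'$ be Lipschitz. Then, for each fixed $t$, the iterates \eqref{eq:amp1}--\eqref{eq:amp2} satisfy $\frac1n\|\uu^{t+1}-\uu\|^2\to\delta(\lambda_{t+1}^2-\sigma_w^2)$ in probability, with $\lambda_t$ as in \eqref{eq:SE}.
\end{theorem}

Consider a depth $D\in[0,d_{\max}]$ and a family of denoisers $\{\eta^\lambda\}_{\lambda>0}$ with the smoothness required by Theorem~\ref{thm:SE}. We call this pair \emph{contracting} for $P$ if, whenever $0\le\lambda'\le\lambda$,
\begin{equation}\label{eq:contract}
\E\big[(\eta^\lambda(U+\lambda'Z,D)-U)^2\big]\le(\epsilon+\Delta/2)\lambda^2 .
\end{equation}

\begin{lemma}\label{lem:amp}
Let $\delta\le1$ and $\E[X^2]\le\bar E$. Given a contracting pair, and with $t$ as in Theorem~\ref{thm:main}(b), AMP-SI achieves $\frac1n\|\uu^{t+1}-\uu\|^2\le3\sigma_w^2/\Delta$, and hence
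\[
\tfrac1n\|\x^{t+1}-\x\|^2\le3e^{2d_{\max}}\sigma_w^2/\Delta ,
\]
with probability tending to $1$.
\end{lemma}

\begin{proof}
Let $\bar\lambda_0^2=\sigma_w^2+\bar E/\delta$ and $\bar\lambda_{t+1}^2=\sigma_w^2+(1-\frac\Delta{2\delta})\bar\lambda_t^2$, and use $\eta_t=\eta^{\bar\lambda_t}$. By \eqref{eq:SE}, \eqref{eq:contract}, and induction, $\lambda_t\le\bar\lambda_t$. At the stated iteration,
\[
\bar\lambda_t^2\le2\sigma_w^2/\Delta+e^{-t\Delta/2}\bar\lambda_0^2\le3\sigma_w^2/\Delta .
\]
The limit in Theorem~\ref{thm:SE} is at most $(\epsilon+\Delta/2)\bar\lambda_t^2<3\sigma_w^2/\Delta$.
\end{proof}

Our denoisers are smoothed hard thresholds. Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\tau\ge1$ and $\mu\ge0$, let
\begin{gather*}
\varphi_\tau(z)=z\,\chi(|z|-\tau),\qquad f(\tau)=e^{2\tau-\tau^2/2},\\
\psi_\tau(\mu)=\mu^2\Pr(\tau+1+|Z|\ge\mu).
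\end{gather*}

\begin{lemma}\label{lem:risk}
For $0\le s\le1$,
\begin{equation}\label{eq:risk}
\E[(\varphi_\tau(\mu+sZ)-\mu)^2]\le f(\tau)+\mathbf 1\{\mu>1\}+\psi_\tau(\mu).
\end{equation}
Moreover, $\psi_\tau\le(\tau+2)^2$ everywhere, $\psi_\tau(\mu)\le\mu^2e^{-\mu^2/8}$ for $\mu\ge4\tau$, and $\int_0^\infty\psi_\tau(\mu)\,d\mu/\mu\le(\tau+2)^2/2$.
\end{lemma}

\begin{proof}
With $z=\mu+sZ$, convexity gives
\[
(\varphi_\tau(z)-\mu)^2\le Z^2\mathbf 1\{|z|>\tau\}+\mu^2\mathbf 1\{|z|<\tau+1\}.
\]
The second term has mean at most $\psi_\tau(\mu)$. The first has mean at most $1$, and if $\mu\le1$ its mean is at most
\[
\E[Z^2\mathbf 1\{|Z|>\tau-1\}]\le\tau e^{-(\tau-1)^2/2}\le f(\tau).
\]
Now $\E(\tau+1+|Z|)^2\le(\tau+2)^2$. The three bounds on $\psi_\tau$ follow from Markov's inequality, the Gaussian tail bound, and Fubini's theorem, respectively.
\end{proof}

\subsection{Step 4}
We now construct contracting pairs. By \eqref{eq:risk}, a nonzero entry costs about $1$ when it is far above the threshold, up to about $\tau^2$ when it is near the threshold, and almost nothing when it is far below. We spread the depths so that the entries far below the threshold always pay for those near it.

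\emph{Part (b).} Let $\alpha=\Gamma^{-1/4}$, and for $b\ge0$ define
\[
\frac{\tau(b)^2}2=(\Gamma-b)_++\alpha\Gamma,\quad F(b)=(1+\alpha)\int_0^b\frac{\tau(s)^2}2ds .
\]
Let $B$ be a mean-one exponential variable capped at $(1+\alpha)\Gamma$, and set
\[
D=F(B),\qquad\eta^\lambda(a,d)=\lambda\,\varphi_{\tau(F^{-1}(d))}(a/\lambda).
\]
Deep entries are rare, so they can be given lower thresholds. This is how the decoder uses the SI; with one common threshold, the calculation below would give only $2\Gamma^2$ in the exponent.

The map $d\mapsto\tau(F^{-1}(d))$ is bounded and Lipschitz, so $\eta^\lambda$ has the required smoothness. Also
\[
d_{\max}=F((1+\alpha)\Gamma)=\tfrac12\Gamma^2+O(\Gamma^{7/4}).
\]
By Lemma~\ref{lem:amp}, it remains to prove \eqref{eq:contract}.

Since $\tau(b)\le2\sqrt\Gamma$ and $\E e^{-(\Gamma-B)_+}=(\Gamma+1)\Delta$,
\begin{equation}\label{eq:false}
\E f(\tau(B))\le e^{4\sqrt\Gamma-\Gamma^{3/4}}(\Gamma+1)\Delta=o(\Delta).
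\end{equation}
We claim that, uniformly in $z\in\R$,
\begin{equation}\label{eq:bump}
\E\,\psi_{\tau(B)}(e^{z-D})\le\Pr(D\ge z)+o(\Delta).
\end{equation}
The atom of $B$ has mass $\Delta^{1+\alpha}$ and contributes $O(\Gamma\Delta^{1+\alpha})=o(\Delta)$. Let
\[
W=\{b\ge0:z-\log\Gamma\le F(b)\le z+\Gamma\}.
\]
Outside $W$, the argument $e^{z-F(b)}$ is below $\Delta$ or above $\Gamma$, so $\psi_{\tau(b)}\le\Delta^2$ there by Lemma~\ref{lem:risk}. We may thus assume that $W$ is nonempty.

Since $F'\ge\alpha\Gamma$, the interval $W$ has length at most $2/\alpha$. On $W$, therefore, $\tau^2$ varies by at most $4\Gamma^{1/4}$, while $\tau^2\ge2\Gamma^{3/4}$. The largest and smallest values $\tau_+,\tau_-$ of $\tau$ on $W$ then satisfy
\[
(\tau_++2)^2/\tau_-^2=1+O(\Gamma^{-3/8})=1+o(\alpha).
\]
Let $b_z=F^{-1}(\max\{z,0\})$. Each $b\in W$ has $b\ge b_z-(\log\Gamma)/(\alpha\Gamma)$, so $e^{-b}\le(1+o(\alpha))e^{-b_z}$. Since $\psi_\tau$ increases with $\tau$, the substitution $\mu=e^{z-F(b)}$ gives
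\begin{align*}
&\int_W\psi_{\tau(b)}(e^{z-F(b)})\,e^{-b}\,db\\
&\qquad\le\frac{(1+o(\alpha))e^{-b_z}}{(1+\alpha)\tau_-^2/2}\cdot\frac{(\tau_++2)^2}2\le e^{-b_z}
\end{align*}
for small $\Delta$. Finally, $e^{-b_z}\le\Pr(D\ge z)+\Delta^{1+\alpha}$, which proves \eqref{eq:bump}.

Condition on $X=x\ne0$ and put $z=\log(|x|/\lambda)$. By symmetry, \eqref{eq:risk} applies with $\mu=e^{z-D}$. Together with \eqref{eq:false} and \eqref{eq:bump}, it bounds the conditional risk divided by $\lambda^2$ by
\[
\Pr(D<z)+\Pr(D\ge z)+o(\Delta)=1+o(\Delta).
\]
For $x=0$ the bound is $o(\Delta)$. Both bounds are uniform in $x$, $\lambda$, and $\lambda'$. Averaging over $X$ gives \eqref{eq:contract} for all $P\in\F$ at once, and (b) follows.

\emph{Part (d).} Choose $\nu_0>0$ with $\nu_0^2\E[X^2]\le\epsilon/2$. At depth $d$, put $\nu=e^{-d}/\lambda$. If $\nu\le\nu_0$, let $\eta^\lambda(a,d)=0$; the risk divided by $\lambda^2$ is then at most $\epsilon/2$. Otherwise let $\eta^\lambda(a,d)=\lambda\varphi_\tau(a/\lambda)$ with $\tau=1+\log(\nu/\nu_0)$. By Lemma~\ref{lem:risk} and \eqref{eq:regular}, the risk divided by $\lambda^2$ is then at most
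\begin{align*}
&\epsilon+f(\tau)+(\tau+2)^2K_0(4\tau/\nu)^c+16\tau^2e^{-2\tau^2}\\
&\qquad\le\epsilon+K_1(\nu/\nu_0)^{-c/2},
\end{align*}
where $K_1$ depends only on $P$ and $\epsilon$.

Let $D$ take values in $\{0,\dots,J\}$, with $\Pr(D\ge j)=(1-p)^j$ for $j\le J$. As there are finitely many depths, the smoothness requirement holds. Let $k\ge0$ be the least integer with $e^{-k}\le\nu_0\lambda$. The left side of \eqref{eq:contract}, divided by $\lambda^2$, is at most
\begin{align*}
&\epsilon-\frac\epsilon2\Pr(D\ge k)+K_1(1-p)^J\\
&\qquad+K_1\sum_{j<k}p(1-p)^je^{-c(k-1-j)/2}.
\end{align*}
If $p\le\frac12$ and $1-p\ge e^{-c/4}$, the sum is at most $2p(1-p)^k/(1-e^{-c/4})$. So we can fix $p>0$, independently of $\Delta$ and $\lambda$, such that the last line is at most $\frac\epsilon2(1-p)^k$.

Since $\Pr(D\ge k)\ge(1-p)^k-(1-p)^J$, the total is at most $\epsilon+(K_1+1)(1-p)^J$. Hence \eqref{eq:contract} holds with $d_{\max}=J=O(\Gamma)$, and Lemma~\ref{lem:amp} gives (d).

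\subsection{Step 5}
Finally we prove Corollary~\ref{cor:lip}. If $g_n$ is $L$-Lipschitz and $g_n(\A\x)=\x$, then $\|g_n(\y)-\x\|\le L\|\w\|$. Thus $\limsup_n\mmse_n\le L^2\sigma_w^2$, and (ii) follows from Theorem~\ref{thm:main}(a).

For (i) and (iii), take the contracting pair of Step 4 for the gap $\Delta/2$. Let $\G$ stack two independent blocks $\G_1$ and $\G_2$, with $m_1=\lfloor(\epsilon+\Delta/2)n\rfloor$ and $m_2=\lfloor\Delta n/2\rfloor$ rows, and with i.i.d.\ $\mathcal N(0,1/m_1)$ entries. AMP-SI on the first block will confine the signal to a short list, and the second block will separate the members of that list.

By Lemma~\ref{lem:amp}, for each noise level $s>0$ there is a decoder $\widehat\uu_s$ for $\G_1$ whose error is at most $r_s=s\sqrt{6n/\Delta}$ with probability tending to $1$. Choose $\xi\in(0,\frac16)$ so small that
\[
\sqrt\delta-\sqrt{\epsilon+4\xi}\ge\Delta/3,\qquad h(3\xi)<\Delta^2/72 .
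\]
Let $\epsilon'=\Pr(X\ne0)$, and choose $\theta>0$ with $\Pr(|U|\ge\theta)>\epsilon'-\xi$. Given $\G_1$ and the depths, let $\mathcal T$ be the set of $\mathbf v\in\R^n$ such that:
\begin{itemize}
\item $\|\mathbf v\|^2\le(\E[U^2]+1)n$, at most $(\epsilon'+\xi)n$ entries are nonzero, and at least $(\epsilon'-\xi)n$ entries have magnitude at least $\theta$;
\item for each $s\in\mathcal S$, the region $\{\y:\|\widehat\uu_s(\y)-\mathbf v\|\le r_s\}$ has probability at least $\frac12$ under $\mathcal N(\G_1\mathbf v,s^2\mathbb I)$.
\end{itemize}
Here $\mathcal S$ is a finite set of powers of two, independent of $n$ and specified below. By the law of large numbers and Markov's inequality, $\Pr(\uu\in\mathcal T)\to1$. We claim that, with probability tending to $1$,
\begin{equation}\label{eq:separate}
\|\G(\mathbf v-\uu)\|\ge c_\epsilon\Delta^{3/2}\|\mathbf v-\uu\|\quad\text{for all }\mathbf v\in\mathcal T,
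\end{equation}
where $c_\epsilon>0$ depends only on $\epsilon$.

We use the following bound from~\cite{DS}. For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m-\sqrt k-a,\sqrt m+\sqrt k+a]$, except with probability at most $2e^{-a^2/2}$.

\emph{Near points.} Suppose $\uu,\mathbf v\in\mathcal T$ and $\|\mathbf v-\uu\|\le\theta\sqrt{\xi n}$. At most $\xi n$ of the entries with $|u_i|\ge\theta$ vanish in $\mathbf v$. So $\mathbf v$ has at most $3\xi n$ nonzero entries outside the support of $\uu$. There are at most $e^{nh(3\xi)}$ choices for their positions, and $\mathbf v-\uu$ has at most $(\epsilon+4\xi)n$ nonzero entries. A union bound with $a=\Delta\sqrt n/6$ gives $\|\G(\mathbf v-\uu)\|\ge\frac\Delta7\|\mathbf v-\uu\|$ for all such $\mathbf v$, with probability tending to $1$.

\emph{Far points.} For $s\in\mathcal S$, define the list
\[
\mathcal L_s=\{\mathbf v\in\mathcal T:\|\G_1(\mathbf v-\uu)\|\le s\sqrt{\Delta n}/6\}.
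\]
For $\mathbf v\in\mathcal L_s$, the density of $\mathcal N(\G_1\mathbf v,s^2\mathbb I)$ with respect to $\mathcal N(\G_1\uu,s^2\mathbb I)$ has second moment at most $e^{\Delta n/36}$. By Cauchy-Schwarz, the region of $\mathbf v$ has probability at least $\frac14e^{-\Delta n/36}$ under the latter law. Points more than $2r_s$ apart have disjoint regions. Hence $\mathcal L_s$ has a $2r_s$-net of size at most $4e^{\Delta n/36}$, chosen independently of $\G_2$.

Since $\Pr(\chi^2_{m_2}\le m_2/2)\le e^{-m_2/16}$, with probability tending to $1$ every net point $\mathbf v'$ satisfies $\|\G_2(\mathbf v'-\uu)\|\ge\frac13\sqrt\Delta\|\mathbf v'-\uu\|$. Likewise, the operator norm of $\G_2$ is at most $C_0=3/\sqrt\epsilon$. On these events, every $\mathbf v\in\mathcal L_s$ satisfies
\begin{equation}\label{eq:net}
\|\G_2(\mathbf v-\uu)\|\ge\tfrac13\sqrt\Delta\,\|\mathbf v-\uu\|-3C_0r_s .
\end{equation}

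Now let $\mathbf v\in\mathcal T$ with $\|\mathbf v-\uu\|>\theta\sqrt{\xi n}$, and choose a power of two $s$ with
\[
\frac{\sqrt\Delta\,\|\mathbf v-\uu\|}{36C_0}<r_s\le\frac{\sqrt\Delta\,\|\mathbf v-\uu\|}{18C_0}.
\]
The ratio $\|\mathbf v-\uu\|/\sqrt n$ lies between two positive constants that do not depend on $n$ or $\mathcal S$. So only finitely many $s$ can arise, and we take these as $\mathcal S$. If $\mathbf v\in\mathcal L_s$, then \eqref{eq:net} gives $\|\G_2(\mathbf v-\uu)\|\ge\frac16\sqrt\Delta\|\mathbf v-\uu\|$. Otherwise,
\[
\|\G_1(\mathbf v-\uu)\|>\frac{\Delta\,r_s}{6\sqrt6}>\frac{\Delta^{3/2}\|\mathbf v-\uu\|}{216\sqrt6\,C_0}.
\]
This proves \eqref{eq:separate}.

\emph{The decoder.} For each large $n$, fix a realization of $\G$ and the depths with $\|\G\|_F^2\le4n$, chosen so that the conditional probability that $\uu$ lies in $\mathcal T$ and satisfies \eqref{eq:separate} tends to $1$. On the set of such $\uu$, the map $\G$ is injective and its inverse is $c_\epsilon^{-1}\Delta^{-3/2}$-Lipschitz. By Kirszbraun's theorem, this inverse extends to the whole measurement space with the same constant. With $\A=\frac12\G\diag(e^{-d_i})$ we conclude that
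\[
L(\delta,P)\le2c_\epsilon^{-1}\Delta^{-3/2}e^{d_{\max}}.
\]
The two values of $d_{\max}$ from Step 4 give (i) and (iii). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{WV} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 10, 2012; arXiv:1111.6822.
\bibitem{DMM09} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Nat. Acad. Sci.}, vol. 106, no. 45, 2009.
\bibitem{Ma} A. Ma, Y. Zhou, C. Rush, D. Baron, and D. Needell, ``An approximate message passing framework for side information,'' arXiv:1807.04839, 2018.
\bibitem{LRB} H. Liu, C. Rush, and D. Baron, ``An analysis of state evolution for approximate message passing with side information,'' arXiv:1902.00150, 2019.
\bibitem{DMM11} D. L. Donoho, A. Maleki, and A. Montanari, ``The noise-sensitivity phase transition in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 10, 2011.
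\bibitem{Krz} F. Krzakala, M. M\'ezard, F. Sausset, Y. F. Sun, and L. Zdeborov\'a, ``Statistical-physics-based reconstruction in compressed sensing,'' \emph{Phys. Rev. X}, vol. 2, 2012.
\bibitem{DJM} D. L. Donoho, A. Javanmard, and A. Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{CD} E. J. Cand\`es and M. A. Davenport, ``How well can we estimate a sparse vector?'' \emph{Appl. Comput. Harmon. Anal.}, vol. 34, no. 2, 2013.
\bibitem{PW} E. Price and D. P. Woodruff, ``Applications of the Shannon-Hartley theorem to data streams and sparse recovery,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.
\bibitem{CMT} G. Caire, R. R. M\"uller, and T. Tanaka, ``Iterative multiuser joint decoding: Optimal power allocation and low-complexity implementation,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 9, 2004.
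\bibitem{JB} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 2, 2014.
\bibitem{RGV} C. Rush, A. Greig, and R. Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 3, 2017.
\bibitem{FRG} A. K. Fletcher, S. Rangan, and V. K. Goyal, ``Ranked sparse signal support detection,'' arXiv:1110.6188, 2011.
\bibitem{DJoM} D. L. Donoho, I. Johnstone, and A. Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 6, 2013.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
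\bibitem{MMU} C. M\'easson, A. Montanari, and R. Urbanke, ``Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 12, 2008.
\bibitem{Gur} V. Guruswami, ``List decoding with side information,'' in \emph{Proc. IEEE Conf. Comput. Complexity}, 2003.
\bibitem{BMN} R. Berthier, A. Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' arXiv:1708.03950, 2017.
\bibitem{JM} A. Javanmard and A. Montanari, ``State evolution for general approximate message passing algorithms, with applications to spatial coupling,'' \emph{Inf. Inference}, vol. 2, no. 2, 2013.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001, Theorem II.13.
\end{thebibliography}

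\end{document}
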